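# SEQUENTIAL COMPUTATION OF THE ANALYTIC CENTER: COMPLEXITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *analytic center* is a parameter estimate that never contradicts the noise bound, but the standard way of updating it rereads all past data. In this paper, we study how the cost of an update depends on the number $m$ of parameters and the accuracy $\eta$. For bounded regressors, a prior box, and noise that stays a fixed margin inside its bound, we give a randomized algorithm that uses
$$m^2\exp\Big(O\big(\sqrt{\ln(m+1)\ln(1/\eta)}\big)\Big)$$
arithmetic operations per observation, amortized and up to logarithmic factors. No excitation or statistical assumption is needed. For constant $\eta$ this is the cost of recursive least squares, up to logarithmic factors, and for fixed $m$ the cost can be made polylogarithmic. We also show that, under the orthogonal vectors hypothesis, the exponent cannot in general be improved by more than a constant factor.

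## 1. INTRODUCTION

Recursive least squares (RLS) owes much of its popularity to its cost. It updates an exact estimate of $m$ parameters in $O(m^2)$ operations, however many data have been seen. Its estimates, however, may contradict a known bound on the noise.

The **analytic center** of Bai, Ye and Tempo [2] does not have this defect. Consider the system

$$y_i=q_i^T\theta+v_i,\qquad |v_i|<1,\qquad i=1,2,\ldots,n, \tag{1.1}$$

with regressor $q_i\in\mathbf R^m$ and unknown parameter $\theta\in\mathbf R^m$. Its membership set is

$$\Omega_n=\{x:\ |y_i-q_i^Tx|<1,\ i=1,\ldots,n\}. \tag{1.2}$$

The analytic center $\theta_n^a$ minimizes

$$F_n(x)=\sum_{i=1}^n\varphi(y_i-q_i^Tx),\qquad \varphi(r)=-\ln(1-r^2), \tag{1.3}$$

where $\varphi=+\infty$ outside $(-1,1)$. Write $\Phi_n=\min F_n$. We call $\hat\theta$ an *$\eta$-center* of $\Omega_n$ if

$$F_n(\hat\theta)\le\Phi_n+\eta^2. \tag{1.4}$$

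Note that $F_n$ is a sum and not an average. An $\eta$-center lies in $\Omega_n$, and $\varphi''\ge2$ gives

$$\sum_{i=1}^n\big(q_i^T(\hat\theta-\theta_n^a)\big)^2\le\eta^2. \tag{1.5}$$

Under weak persistent excitation, $\frac1n\sum q_iq_i^T\succeq\beta I$, it is therefore within $\eta/\sqrt{\beta n}$ of $\theta_n^a$.

The earlier results are as follows. In [2], the whole sequence of centers is computed with a number of Newton iterations that is linear in $n$. Each iteration reads all past data, so the total work is quadratic in $n$. Bai, Fu, Tempo and Ye [1] gave conditions for $\theta_n^a\to\theta$. Because of the growing cost, they proposed to switch to RLS after a transient.

Related problems have been studied since. For smooth strongly convex losses, Mavrothalassitis et al. [3] minimize all prefix sums to constant additive error with about $n^{4/3}$ gradient evaluations. They also show that no method in a natural first-order class achieves $O(n^{2-\delta}\ln(1/\eta))$. The loss $\varphi$ has unbounded curvature and is not covered by their algorithm. Jiang, Peng and Weinstein [4] determine the complexity of updating least squares. For logarithmic portfolio losses, optimal regret is now possible at a cost per round independent of the horizon [5], but a regret bound does not locate the minimizers.

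In this paper, we ask two questions. First, must the cost of an update grow polynomially with $n$? Secondly, can the analytic center be updated to essentially unlimited accuracy, as the least squares estimate can?

Our answers are organized as follows. In Section 2, we show that for bounded regressors, a prior box and any integer $p\ge1$, a randomized algorithm maintains $\eta$-centers at an amortized cost of

$$\Big(1+\frac{\Phi_n}{n}\Big)W,\qquad W=m\binom{m+p}{p}\eta^{-2/p}, \tag{1.6}$$

per observation, up to logarithmic factors. The first factor is bounded if $|v_i|\le\bar v<1$, because $\Phi_n\le F_n(\theta)$. In Section 3, we show under the orthogonal vectors hypothesis that nearly quadratic total work is necessary once a large multiple of $\ln^2n/\ln m$ digits is required. This holds for $m$ between $\ln^2 n$ and a small power of $n$. Section 4 compares the two bounds.

The algorithm borrows several tools: dyadic rebuilding [6], aggregated Taylor expansions [7], reweighting to reduce leverage scores [8], sampled gradient differences [9], and lazy updates and potential arguments from interior point methods [10, 11]. The main difficulty is that the curvature of a barrier can change by an unbounded factor. We must identify in advance the few observations for which this can happen. The pairing of polynomial approximation with fine-grained hardness follows work on kernel problems [12, 13].

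## 2. A SEQUENTIAL ALGORITHM

In this section, arithmetic operations, comparisons, square roots and random draws have unit cost. We fix $0<\eta\le1/100$, an integer $p\ge1$ and a number $N\ge\max(m,1/\eta)$. Put $\Lambda=\ln N$. The notation $\tilde O$ hides a fixed power of $\Lambda$, and $C$ denotes absolute constants.

**Condition 1:** $q_i=e_i$, the $i$th unit vector, for $i\le m$, and $0<\|q_i\|\le N$ for all $i$.

**Remark 2.1** *The first $m$ observations describe a prior box. If they are merely linearly independent, a change of coordinates brings them to this form at an amortized cost of $O(m^2)$ per observation. The norm bound then refers to the new coordinates. Observations with $q_i=0$ can be ignored.*

We recall some facts on self-concordance [14, Section 4.1]. Let $\omega(r)=r-\ln(1+r)$ and $\|v\|_H=(v^THv)^{1/2}$. Let $F$ be a sum of terms $\varphi(\text{affine function})$, with Hessian $H$ at $x$, and put $r=\|\Delta\|_H$. Then

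$$\omega(r)\le F(x+\Delta)-F(x)-\nabla F(x)^T\Delta\le r^2, \tag{2.7}$$

where the upper bound requires $r\le1/2$. If $H\succ0$ and $\lambda=\|\nabla F(x)\|_{H^{-1}}$, then

$$\omega(\lambda)\le F(x)-\min F\le\lambda^2, \tag{2.8}$$

where the upper bound requires $\lambda\le1/2$. The function $(\varphi'')^{-1/2}$ is 1-Lipschitz. Finally, for $r\ge0$ and $c\ge1$,

$$r^2\le2(1+r)\omega(r),\qquad\omega(cr)\le c^2\omega(r),\qquad\omega(r)\ge r/2-1/4. \tag{2.9}$$

Write $\ell_i(x)=\varphi(y_i-q_i^Tx)$ and $h_i(x)=\varphi''(y_i-q_i^Tx)$. A *walk* is a sequence of points $x_t\in\Omega_{n_t}$, $t=0,1,\ldots$, with $n_0\in\{m,m+1\}$ and $n_{t+1}-n_t\in\{0,1\}$. Observation $i$ is *stored* at step $t$ if $i\le n_t$, and $t_i$ is the first such step. Define

$$H_t=\nabla^2F_{n_t}(x_t),\qquad u_i(s,t)=\sqrt{h_i(x_s)}\;|q_i^T(x_t-x_s)|\quad(i\le n_s).$$

**Condition 2:** For all $s\le t$,

$$\|x_t-x_s\|^2\le t-s,\qquad\sum_{i\le n_s}\omega(u_i(s,t))\le t-s, \tag{2.10}$$

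$$u_i(t-1,t)\le\tfrac14\quad(t\ge1,\ i\le n_{t-1}),\qquad\sum_{i\le n_t}\ell_i(x_{t_i})\le t+1. \tag{2.11}$$

By (2.10), only $O(k)$ curvatures can change by a constant factor between two points that are $k$ steps apart.

We prove two theorems. The first shows that gradients are cheap along such a walk. The second, our main upper bound, shows that the analytic centers can be followed by such a walk.

**Theorem 2.1** *Suppose Condition 1 holds, and fix $J=O(\Lambda)$. Let a walk be revealed one step at a time, possibly depending on all earlier random choices. There is a data structure for which the following holds with probability at least $1-1/N$. At every step $t<2^J$ up to which Condition 2 holds, it returns $\hat g$ and a factorization of $\bar H^{-1}$ with*

$$\tfrac14\bar H\preceq H_t\preceq4\bar H,\qquad\|\hat g-\nabla F_{n_t}(x_t)\|_{H_t^{-1}}\le\eta/32, \tag{2.12}$$

*and it has used $\tilde O((t+m)W)$ operations in total.*

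**Proof:** Put $\rho=\eta^{1/p}/4$. We assume that all random estimates succeed, and bound the failure probability at the end.

*Step 1: The data structure.* Each stored observation has a reference curvature $\bar h_i$ and weights $0<w_{ij}\le\bar h_i$ for $j=1,\ldots,J$. We maintain

$$\bar H=\sum_i\bar h_iq_iq_i^T,\qquad M_j=I+\sum_iw_{ij}q_iq_i^T.$$

Each matrix is represented by a factor $L$ such that $LL^T$ is its inverse. Adding $aqq^T$ replaces $L$ by $L(I+avv^T)^{-1/2}$ with $v=L^Tq$, which costs $O(m^2)$.

Some observations are *frozen* in disjoint classes $B_1,\ldots,B_J$. The others are *free*. At step $t$ we do the following.

(a) Empty every $B_j$ for which $2^j$ divides $t$. A newly stored observation is free and receives $\bar h_i=h_i(x_t)$ and $w_{ij}=2^{-j}/N^2$.

(b) For each free $i$ with $h_i(x_t)/\bar h_i\notin[1/2,2]$, *reset* $\bar h_i$ to $h_i(x_t)$. Then replace each $w_{ij}$ by $\min(w_{ij},\bar h_i)$.

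(c) Rebuild the emptied classes from the free observations, in decreasing order of $j$.

To build $B_j$, write $M=M_j$, $w_i=w_{ij}$ and $\tau_i=w_iq_i^TM^{-1}q_i$. Note that $\sum_i\tau_i\le m$.

A *round* computes estimates $\tau_i\le\tilde\tau_i\le2\tau_i$ for all free $i$. As in [15], it applies a fresh random sign matrix with $O(\Lambda)$ rows to $L^T$ and uses the Johnson–Lindenstrauss lemma. This costs $O(\Lambda m^2)$, plus $O(\Lambda m)$ per free observation. The round then forms the following sets of free indices and their score:

$$S^-=\{i:\tilde\tau_i\ge8\cdot2^{-j}\},\qquad S^+=\{i:\tilde\tau_i\le2^{-j}/2,\ w_i\le\bar h_i/2\},$$

$$G=\sum_{i\in S^-}\tilde\tau_i+2^{-j}|S^+|.$$

If $G>1/2$, we halve the weights in $S^-$, double those in $S^+$, and start another round. Otherwise we freeze

$$B_j=\{i\text{ free}:\ w_i>\bar h_i/2,\ \ \tilde\tau_i\le10^{-4}\rho^22^{-j}\}. \tag{2.13}$$

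Step 5 shows that the rounds terminate.

An observation left free either violates the last inequality in (2.13) or belongs to $S^+$. We have $\sum\tilde\tau_i\le2m$ and $|S^+|\le2^j/2$, and at most $2^j$ observations arrive before $B_j$ is emptied. Hence

$$\#\{i\notin B_j\cup\cdots\cup B_J\}=O(m2^j/\rho^2) \tag{2.14}$$

throughout the life of $B_j$.

*Step 2: Frozen observations barely move.* Let $B_j$ be built at step $s$. In this step and the next, $M,w_i,\tau_i,\tilde\tau_i$ and $S^-$ denote the values in its last round. We claim that for $s\le t'\le t<s+2^j$,

$$u_i(s,t)\le\rho\quad(i\in B_j),\qquad M\preceq CH_t,\qquad\|x_t-x_{t'}\|_M^2\le C(t-t'). \tag{2.15}$$

By the Lipschitz property, the first claim gives $h_i(x_t)/h_i(x_s)\in[1/2,2]$. Together with (b), it gives

$$h_i(x_t)/\bar h_i\in[1/4,4], \tag{2.16}$$

which also holds for free observations. This will prove the first part of (2.12).

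We prove (2.15) by downward induction on $j$. Since $w_iq_iq_i^T\preceq\tau_iM$ and $\sum_{S^-}\tau_i\le1/2$,

$$\tfrac12M\preceq I+\sum_{i\le n_s,\ i\notin S^-}w_iq_iq_i^T. \tag{2.17}$$

Put $\Delta=x_t-x_s$, $b_i=\sqrt{w_i}\,|q_i^T\Delta|$ and $Y=2^{-j/2}\|\Delta\|_M$. By (b) and the induction hypothesis, $w_i\le\bar h_i\le4h_i(x_s)$ for all $i\le n_s$. Thus $b_i\le2u_i(s,t)$.

If $i\notin S^-$ was free in the last round, then $b_i\le\sqrt{\tau_i}\|\Delta\|_M\le\sqrt8\,Y$. If $i$ was not free, it lies in a higher class, built at some step $s'$ and alive at both $s$ and $t$. Then $w_i\le2h_i(x_{s'})$, and the induction hypothesis gives $b_i\le2\sqrt2\rho\le1$.

So $b_i\le1+\sqrt8\,Y$ for all $i\notin S^-$, and (2.9) gives
$$b_i^2\le8(2+\sqrt8\,Y)\,\omega(u_i(s,t)).$$
Substituting in (2.17) and using (2.10), we obtain

$$Y^2/2\le1+8(2+\sqrt8\,Y).$$

Hence $Y\le50$. For $i\in B_j$ we have $h_i(x_s)\le4w_i$, so
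$$u_i(s,t)\le2b_i\le2\cdot10^{-2}\rho Y\le\rho.$$

For $i\notin S^-$ we now know that $b_i\le C$. The Lipschitz property gives $h_i(x_t)^{-1/2}\le(2+b_i)w_i^{-1/2}$, that is, $w_i\le Ch_i(x_t)$. With (2.17) and $H_t\succeq I$, this proves $M\preceq CH_t$.

The same bounds hold at $t'$. Thus, for $i\notin S^-$, the quantity $\sqrt{w_i}|q_i^T(x_t-x_{t'})|$ is at most $C\min(1,u_i(t',t))$. Its square is at most $C\omega(u_i(t',t))$. The last claim of (2.15) now follows from (2.17) and (2.10).

*Step 3: The gradient.* The free observations are summed exactly.

For $i\in B_j$, regard $\ell_i$ as a function of $d=q_i^T(x-x_s)$. Let $R_i(d)$ be the remainder after its Taylor polynomial of degree $p$ at $d=0$. When $B_j$ is built, we add these polynomials into one polynomial in $x-x_s$. This costs $O(\binom{m+p}p)$ per observation, since each monomial in $q_i$ takes one multiplication. Evaluating the gradient of the sum costs $O(m\binom{m+p}p)$.

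It remains to estimate

$$V(t)=\sum_{i\in B_j}V_i(t),\qquad V_i(t)=R_i'\big(q_i^T(x_t-x_s)\big)\,q_i.$$

Up to a constant, $\ell_i=-\ln(1-a_1d)-\ln(1-a_2d)$ with $a_1^2+a_2^2=h_i(x_s)$. For $\sqrt{h_i(x_s)}\,|d|\le\rho$, we therefore have

$$|R_i''(d)|\le h_i(x_s)\sum_{k\ge p-1}(k+1)\rho^k\le2(2\rho)^{p-1}h_i(x_s)\le8\eta^{1-1/p}w_i. \tag{2.18}$$

We know that $V(s)=0$. For $s<t<s+2^j$, let $2^k$ be the largest power of two dividing $t$, and put $t'=t-2^k\ge s$. We estimate $V(t)$ by the saved estimate of $V(t')$ plus the mean of $K$ fresh independent copies of

$$Z=\frac{V_i(t)-V_i(t')}{\pi_i}.$$

Here $i\in B_j$ is drawn with probability $\pi_i=\tilde\tau_i/\sum_{l\in B_j}\tilde\tau_l\ge\tau_i/(2m)$. Then $\mathbf EZ=V(t)-V(t')$.

Put $b_i'=\sqrt{w_i}|q_i^T(x_t-x_{t'})|$. By (2.18),
$$\|Z\|_{M^{-1}}\le8\eta^{1-1/p}\,b_i'\sqrt{\tau_i}/\pi_i.$$
By (2.15), $\sum b_i'^2\le C2^k$ and $b_i'^2\le C\tau_i2^k$. Therefore

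$$\mathbf E\|Z\|_{M^{-1}}^2\le C\eta^{2-2/p}m2^k,\qquad\|Z\|_{M^{-1}}\le C\eta^{1-1/p}m2^{k/2}.$$

We use Bernstein's inequality in Hilbert space [16]. If $\mathbf E\|Z\|^2\le v$ and $\|Z\|\le b$, then the mean of $K$ copies has error $O(\sqrt{vz/K}+bz/K)$ with probability at least $1-2e^{-z}$. Take $z=O(\Lambda)$ and

$$K=\lceil C'J^4\Lambda\,m2^k\eta^{-2/p}\rceil.$$

The error of one increment is then at most $C\eta/(\sqrt{C'}J^2)$ in the norm of $M^{-1}$. The estimate at step $t$ involves at most $J$ increments from each of $J$ classes. Since $H_t^{-1}\preceq CM^{-1}$, a large constant $C'$ gives the second part of (2.12).

*Step 4: The number of resets.* Let $d_i(s,t)=\min(1,|\ln h_i(x_t)-\ln h_i(x_s)|)$. This satisfies the triangle inequality. Write $u=u_i(s,t)$. If $u\le1/2$, then $d_i\le4u$ and $u^2\le3\omega(u)$. If $u>1/2$, then $\omega(u)\ge1/12$. In both cases $d_i^2\le48\,\omega(u)$.

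Sum $d_i^2$ over all dyadic intervals in $[0,t]$ and over all observations stored at their left ends. By (2.10), the sum is at most $48Jt$.

The interval between a reset of $i$ and its preceding reset or insertion has $d_i\ge\ln2$. It splits into at most $2J$ dyadic intervals. By the Cauchy–Schwarz inequality, these contribute at least $(\ln2)^2/(2J)$ to the sum. Different resets use different terms, so there are $O(J^2t)$ resets.

By (2.16) at the preceding step and (2.11), each reset changes $\bar h_i$ by a factor of at most 8.

*Step 5: The cost.* Consider the nonnegative potential

$$\Psi_j=\ln\det M_j+2^{-j}\sum_i\log_2(\bar h_i/w_{ij}),$$

which is zero before anything is stored. A reset raises it by at most $3\cdot2^{-j}$. An insertion raises it by $O(2^{-j}(\Lambda+\ell_i(x_{t_i})))$, because $M_j\succeq I$, $\|q_i\|\le N$ and $\varphi''\le4e^{2\varphi}$. By Step 4 and (2.11), the total increase is $\tilde O(2^{-j}(t+m))$.

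Since $\ln\det$ is concave, a round with $G>1/2$ changes $\Psi_j$ by at most

$$\sum_{i\in S^-}(2^{-j}-\tau_i/2)+\sum_{i\in S^+}(\tau_i-2^{-j})\le-G/8.$$

By (2.14), any round at level $j$ scans $O(m2^j/\rho^2)$ observations. (Level $J$ is built only at step 0, when at most $m+1$ are stored.) A round with $G>1/2$ also changes at most $2^jG$ weights, so it costs $\tilde O(m^22^jG/\rho^2)$. All such rounds together therefore cost $\tilde O((t+m)m^2/\rho^2)$.

The remaining costs are as follows.

- The last round and the Taylor polynomial of $B_j$ cost $\tilde O(2^jW)$, once every $2^j$ steps. At step 0 they cost $\tilde O(W)$.
- The scans in (b), the free gradients and the polynomial evaluations cost $\tilde O(W)$ per step on average, by (2.14).
- Each insertion or reset costs $O(Jm^2)$.
- A sample costs $O(m+p+\Lambda)$, and a given $k$ occurs at most $t/2^k$ times per class. Sampling thus costs $\tilde O(tW)$.

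The total is $\tilde O((t+m)W)$.

Finally, these counts show that at most $N^{O(1)}$ random estimates are made up to and including the first failure. Each uses fresh randomness. Given the past, each fails with probability at most $N^{-C}$, where $C$ is as large as we wish. A union bound completes the proof. ∎

**Theorem 2.2** *Suppose Condition 1 holds. There is a sequential algorithm for which the following holds with probability at least $1-1/N$. For every $n\ge m$ with $n+\Phi_n\le N$, it outputs an $\eta$-center of $\Omega_n$ before reading the next observation, having used*

$$\tilde O\Big((n+\Phi_n)\;m\binom{m+p}p\eta^{-2/p}\Big) \tag{2.19}$$

*operations in total. The observations may depend arbitrarily on earlier outputs.*

**Proof:** Put $c=1/100$ and $\epsilon=\eta/32$. We start at $\theta_m^a=(y_1,\ldots,y_m)^T$, where $\Phi_m=0$. Observation $n$ is introduced gradually through

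$$F(x)=F_{n-1}(x)+\varphi\big(\kappa(y_n-q_n^Tx)\big),\qquad0\le\kappa\le1.$$

A *stage* increases $\kappa$ and then makes $k_0=O(\Lambda)$ Newton steps. Let $r=y_n-q_n^Tx$ at the current point. The first stage sets $\kappa=\min(1,c/|r|)$. Each later stage sets

$$\kappa\leftarrow\min\big(1,\ (1+c(1-z^2))\kappa\big),\qquad z=\kappa r. \tag{2.20}$$

When $\kappa$ reaches 1, we store the observation, finish the stage and output the current point.

A Newton step queries the data structure at $x$. If the last term of $F$ is not yet stored, its exact gradient and Hessian are added to $\hat g$ and $\bar H$. This costs $O(m^2)$ and preserves (2.12) for $F$. The step is

$$x\leftarrow x+\Delta,\qquad\Delta=-\bar H^{-1}\hat g/8.$$

The queried points form a walk. Assuming that all earlier answers satisfy (2.12), we show that the *gap* $F(x)-\min F$ is at most $1/64$ at each query and at most $\eta^2$ after each stage. We also show that Condition 2 holds. Theorem 2.1 then validates the next answer, which closes the induction.

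*Newton steps.* Let $H$ be the Hessian of $F$ at $x$. A gap of at most $1/64$ gives $\lambda\le1/4$ by (2.8). Put $\mu=\|\hat g\|_{\bar H^{-1}}$. Then $\mu\le2(\lambda+\epsilon)$, $\lambda\le2\mu+\epsilon$, and $\|\Delta\|_H\le\mu/4\le1/4$. By (2.7),

$$F(x+\Delta)-F(x)\le-\frac{\mu^2}8+\frac{\epsilon\mu}4+\frac{\mu^2}{16}\le-\frac{\mu^2}{32}+\frac{\epsilon^2}2\le-\frac{\lambda^2}{256}+\epsilon^2. \tag{2.21}$$

By (2.8), the new gap is at most $255/256$ times the old one, plus $\epsilon^2$. Since $256\epsilon^2=\eta^2/4$, the gap stays at most $1/64$ and falls to $\eta^2$ within $k_0=O(\Lambda)$ steps. At that point $\lambda\le2\eta\le2c$.

*Changes of $\kappa$.* We use

$$\frac{\sqrt2}{1-z^2}\le\sqrt{\varphi''(z)}\le\frac2{1-z^2},\qquad\frac{|\varphi'(z)|}{\sqrt{\varphi''(z)}}\le\min(1,2|z|),\qquad\|\kappa q_n\|_{H^{-1}}\le\frac1{\sqrt{\varphi''(z)}}.$$

In the first stage, $|z|\le c$. The Hessian increases, and the added gradient has dual norm at most $2c$. Hence $\lambda\le4c$, and $F(x)$ rises by at most $2c^2$.

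In a later stage, $z$ becomes $z'=(1+\gamma)z$ with $\gamma\le c(1-z^2)$. Thus $|z'-z|\sqrt{\varphi''(z)}\le2c$. In the old dual norm, the gradient changes by at most

$$\frac{(1+\gamma)|\varphi'(z')-\varphi'(z)|+\gamma|\varphi'(z)|}{\sqrt{\varphi''(z)}}\le\frac{2c(1+c)}{(1-2c)^2}+c\le4c.$$

The new Hessian is at least $(1+2c)^{-2}$ times the old one, so the new $\lambda$ is at most $7c$. By (2.7), $F(x)$ rises by an amount between $\gamma z\varphi'(z)$ and $\gamma z\varphi'(z)+4c^2\le3c$.

In both cases the new gap is at most $49c^2<1/64$.

*Number of stages.* Consider a stage that is neither the first nor the last for its observation. If $z^2<1/2$, then $\kappa$ grows by a factor of at least $1+c/2$. Otherwise $F(x)$ rises by at least $2cz^2\ge c$, so $\min F$ rises by at least $c-49c^2\ge c/2$.

The minimum of $F$ increases monotonically from $\Phi_{n-1}$ to $\Phi_n$. Also $|r|\le1+2N\sqrt m$, because both $x$ and $\theta_n^a$ lie in the prior box. Observation $n$ therefore needs $O(\Lambda+\Phi_n-\Phi_{n-1})$ stages. The walk has $O(\Lambda^2(n+\Phi_n))$ steps, which is less than $2^J$ for a suitable $J=O(\Lambda)$.

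*Condition 2.* Let $F^{(t)}$ be the objective at step $t$. These functions increase pointwise with $t$. By the bounds above, $F^{(t)}(x_t)$ rises by at most $1/4$ per step. Hence
$$F^{(s)}(x_t)\le F^{(t)}(x_t)\le F^{(s)}(x_s)+(t-s)/4.$$

For $s<t$, put
$$D=F^{(s)}(x_t)-F^{(s)}(x_s)-\nabla F^{(s)}(x_s)^T(x_t-x_s),$$
and let $a$ be the norm of $x_t-x_s$ in the Hessian of $F^{(s)}$ at $x_s$. Since $\lambda\le1/4$, we have $D\le(t-s)/4+a/4$. By (2.7) and (2.9), $D\ge a/2-1/4$. Therefore
$$D\le(t-s)/2+1/4\le t-s.$$

Applying (2.7) to each term gives $D\ge\sum\omega(u_i(s,t))$. The first $m$ terms give $D\ge\|x_t-x_s\|^2$. This proves (2.10).

The first part of (2.11) follows from $\|\Delta\|_H\le1/4$. For the second, $\ell_i(x_{t_i})=0$ if $i\le m$, and the gap bound gives $\ell_i(x_{t_i})\le\Phi_i-\Phi_{i-1}+1/64$ if $i>m$. Summing, and using $\Phi_{n_t}\le F^{(t)}(x_t)\le(t+1)/4$, proves (2.11).

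Theorem 2.1 now gives (2.19). ∎

**Remark 2.2** *For $p\ge2$, there is a deterministic version with $\eta^{-2/p}$ replaced by $(N/\eta^2)^{1/p}$. Compute each $\tau_i$ exactly, at cost $O(m^2)=O(\binom{m+p}p)$. Take $\rho=\frac14(\eta/(64\sqrt N))^{1/p}$ and omit the sampling. The middle bound in (2.18) gives $|R_i'|\le(2\rho)^p\sqrt{2h_i(x_t)}$. The omitted terms thus have total dual norm at most $(\sum R_i'^2/h_i(x_t))^{1/2}\le\sqrt{2N}(2\rho)^p\le\eta/32$.*

## 3. HARDNESS OF HIGH ACCURACY

It is natural to ask whether the dependence on $\eta$ in (2.19) can be made logarithmic while the dependence on $m$ stays polynomial. We rule this out under the *orthogonal vectors hypothesis*.

**Condition 3:** For every $\delta>0$ there is a constant $c$ such that no bounded-error randomized algorithm solves the following problem in time $O(\nu^{2-\delta})$. Given sets $A,B$ of $\nu$ vectors in $\{0,1\}^d$, with $d=\lceil c\log_2\nu\rceil$, decide whether $a^Tb=0$ for some $a\in A$ and $b\in B$.

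**Remark 3.1** *For ordinary word machines, Condition 3 follows from the randomized strong exponential time hypothesis [17]. Our reduction works both there and in the real arithmetic model of Section 2. The condition is understood in the same model as the algorithm. In the real model it is formally a stronger assumption.*

**Theorem 3.1** *Suppose Condition 3 holds. For each $0<\delta\le1/2$ there is a constant $C_\delta$ with the following property. Let $m=m(n)$ be computable in time $O(n)$, with $\ln^2n\le m\le n^{\delta/4}$ for large $n$, and let*

$$\eta=\exp\big(-C_\delta\ln^2n/\ln m\big). \tag{3.22}$$

*Then no algorithm running in time $O(n^{2-\delta})$ outputs $\eta$-centers of all of $\Omega_m,\ldots,\Omega_n$ with probability at least $2/3$.*

*This remains true if all data are given in advance, $q_i=e_i$ for $i\le m$, $\|q_i\|\le1$, $|v_i|\le1/2$, and $\frac1t\sum_{i\le t}q_iq_i^T\succeq\frac1{4m}I$ for all $t\ge m$.*

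**Proof:** Take the constant $c$ that Condition 3 gives for $\delta^2/2$, and an instance $A,B$ with $\nu$ large. Put $n=\lceil\nu^{1+\delta/2}\rceil$. We construct data for which one coordinate of the center is nonzero, at a prescribed time, exactly when a given $b\in B$ has an orthogonal partner.

*The data.* Let $r=\lfloor\frac13\log_2m\rfloor$, and let $k$ be the least odd integer with $kr\ge d$. Pad the vectors with zeros and split each into $k$ blocks of length $r$, writing $a=(a^1,\ldots,a^k)$. Put $K=k+1$. Then

$$K=O_\delta(\ln n/\ln m),\qquad2^k=\nu^{o(1)},\qquad1+k2^r\le m. \tag{3.23}$$

We use one coordinate $x_0$, and coordinates $x_{l,w}$ for $1\le l\le k$ and $w\in\{0,1\}^r$. Any other coordinates are unused. Call $(l,w)$ *compatible* with $b$ if $w^Tb^l=0$. Then $a^Tb=0$ if and only if all the pairs $(l,a^l)$ are compatible with $b$.

The observations $(q,y)$ come in three groups.

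1. The prior box, consisting of $(e_j,0)$ for all $m$ coordinates.
2. For each $a\in A$ and each $\sigma\in\{\pm1\}^K$ with $\sigma_0\sigma_1\cdots\sigma_k=1$, the observation
$$q=\frac1n\Big(\sigma_0e_0+\sum_{l=1}^k\sigma_le_{l,a^l}\Big),\qquad y=0.$$
3. For each $b\in B$ in turn, first $(e_j,1/2)$ for all $j$ compatible with $b$, and then $(e_j,-1/2)$ for the same $j$. The moment between these two batches is the *checkpoint* of $b$.

After every observation in groups 2 and 3, we insert a padding observation $(e_j,0)$, cycling through the coordinates. The total number is at most $m+2\nu(2^k+2m)\le n$. We continue padding up to $n$.

The data fit (1.1) with $\theta=0$ and $|v_i|\le1/2$. Among the first $t\ge m$ observations, at least $\max(m,t/2)$ are prior or padding observations. Each coordinate therefore occurs in at least $t/(4m)$ of them, which gives the excitation bound.

*The contribution of one vector.* Let $\xi=(x_0,x_{1,a^1},\ldots,x_{k,a^k})$. The observations belonging to $a$ contribute

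$$\Gamma_a=\sum_{\sigma:\ \prod\sigma_l=1}\varphi(\sigma^T\xi/n).$$

Expand $\varphi(z)=\sum_{s\ge1}z^{2s}/s$. The resulting series in $\xi$ converges absolutely on the prior box, since $K<n$. The sum over $\sigma$ removes every monomial except those whose $K$ exponents are all even or all odd. The surviving coefficients are nonnegative. As $K$ is even, the coefficient of $\xi_0\xi_1\cdots\xi_k$ is $2^kK!\,n^{-K}/(K/2)\ge n^{-K}$.

Two facts follow.

(i) If at least two entries of $\xi$ vanish, the derivative of $\Gamma_a$ with respect to each vanishing entry is zero.

(ii) If $\xi_0=0$ and all other entries are positive, then $\partial\Gamma_a/\partial\xi_0\ge n^{-K}\xi_1\cdots\xi_k$.

Moreover, throughout the prior box and for every coordinate $j$,

$$\Big|\partial_j\sum_{a\in A}\Gamma_a\Big|\le\varphi'(K/n)\le1/4. \tag{3.24}$$

*The center at a checkpoint.* Let $F$ be the objective at the checkpoint of $b$, and let $x^*$ be its minimizer. We can write

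$$F=\sum_a\Gamma_a+\sum_jU_j(x_j).$$

If $j$ is compatible with $b$, then $U_j$ is an even function plus $\varphi(1/2-x_j)$. For every other $j$, including $j=0$, the function $U_j$ is even.

Let $x^\circ$ minimize $F$ on the subspace where only compatible coordinates may be nonzero. For a compatible $j$, stationarity and (3.24) give $U_j'(x_j^\circ)\ge-1/4$. On the other hand, $U_j'$ is increasing, $U_j'(0)=-4/3$, and $U_j''\le n\varphi''(3/4)\le17n$ on $[0,1/4]$. Hence

$$x_j^\circ\ge1/(17n). \tag{3.25}$$

The partial derivatives of $F$ at $x^\circ$ vanish in the compatible coordinates by stationarity. They vanish in all other coordinates $j\ne0$ by evenness and (i). Using (i) once more,

$$\nabla F(x^\circ)=g\,e_0,\qquad g=\sum_{a:\ a^Tb=0}\partial_0\Gamma_a(x^\circ).$$

If $b$ has no orthogonal partner, then $g=0$. So $x^*=x^\circ$ and $x_0^*=0$.

If $b$ has an orthogonal partner, then (ii), (3.24) and (3.25) give $n^{-3K}\le g\le1/4$. On the segment from $x^\circ$ to $x^\circ-\frac g{5n}e_0$ we have $\partial_0^2F\le5n$. Moving along this segment, and then using convexity, gives

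$$\frac{g^2}{10n}\le F(x^\circ)-F(x^*)\le\nabla F(x^\circ)^T(x^\circ-x^*)\le g\,|x_0^*|.$$

Hence $|x_0^*|\ge g/(10n)\ge n^{-4K}$.

*Conclusion.* By (1.5), an $\eta$-center is within $\eta$ of $x^*$. By (3.23), a large $C_\delta$ makes $\eta\le n^{-4K}/3$. Reading one coordinate at each checkpoint therefore decides the instance.

Writing the data takes $n^{1+\delta/4+o(1)}$ time. An algorithm as in the theorem would thus decide the instance in time $O(n^{2-\delta})=O(\nu^{2-\delta^2/2})$, contrary to Condition 3. ∎

## 4. THE TRADEOFF BETWEEN ACCURACY AND COST

We return to the setting of [1], where $|v_i|\le\bar v$ for a fixed $\bar v<1$. Assume a prior box and regressors of norm at most $n^{O(1)}$. Then $\Phi_n=O(n)$, and we may take $\Lambda=O(\ln(n/\eta))$.

Since $\binom{m+p}p\le\min\big((m+1)^p,(p+1)^m\big)$, Theorem 2.2 gives the following amortized costs.

| Regime | Choice of $p$ | Operations per observation |
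|---|---|---|
| $\eta$ constant | $1$ | $\tilde O(m^2)$ |
| $m$ fixed | $\lceil\ln(1/\eta)\rceil$ | $O(\Lambda^{m+O(1)})$ |
| general | $\big\lceil\sqrt{2\ln(1/\eta)/\ln(m+1)}\,\big\rceil$ | $\tilde O\big(m^2e^{\sqrt{8\ln(m+1)\ln(1/\eta)}}\big)$ |

The exponent in the last row has the right order.

**Corollary 4.1** *Suppose Condition 3 holds. There is a constant $c_0>0$ such that, for every fixed $a$, no algorithm maintains $\eta$-centers in this setting, for all $m$ and $\eta$, at an amortized cost of*

$$O\Big((m\Lambda)^a\,e^{c_0\sqrt{\ln m\,\ln(1/\eta)}}\Big).$$

*In particular, the cost cannot be polynomial in $m$, $\ln n$ and $\ln(1/\eta)$.*

**Proof:** Apply Theorem 3.1 with $\delta=1/2$ and $m=\lceil\ln^2n\rceil$, and put $c_0=1/(4\sqrt{C_{1/2}})$. The total cost would be $n^{5/4+o(1)}=O(n^{3/2})$. ∎

We close with three observations.

First, the analytic center need not be abandoned for RLS to keep the amortized cost nearly independent of $n$. With constant $\eta$, the estimates lie in the membership set and cost $\tilde O(m^2)$ each. Under weak persistent excitation they are within $O(n^{-1/2})$ of the exact centers, by (1.5).

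Secondly, there is a threshold in the number of digits. Let $\ln^2n\le m\le n^{o(1)}$. If $\ln(1/\eta)=o(\ln^2n/\ln m)$, the whole sequence costs $n^{1+o(1)}$. This includes every inverse polynomial accuracy. At a large constant multiple of $\ln^2n/\ln m$, Condition 3 excludes $O(n^{2-\delta})$. The last center alone still costs only $\tilde O(nm^2)$, since a constant-accuracy center can be refined by $O(\Lambda)$ exact Newton steps. So the sequence and a single center, which are comparable in Newton iterations [2], separate in running time at high accuracy.

Thirdly, the upper bounds are amortized, the algorithm keeps all observations in memory, and round-off is not analyzed. The constants and logarithmic factors have not been optimized, and we make no claim about practical speed.
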